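\documentclass[draftclsnofoot,onecolumn,11pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\Bab}{\mathcal{B}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\hY}{\hat{\bm{Y}}}
\newcommand{\vzero}{\mathbf{0}}
\newcommand{\prob}[1]{\Pr\{#1\}}

\begin{document}

\title{Interactive Nearest Lattice Point Search in Two Dimensions:
A Short Proof of the Single Round Tradeoff}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two nodes each observe one coordinate of a point in the plane and wish to
agree on the nearest point of a non-rectangular lattice. For a source that is
uniform on each Babai cell of a reduced basis, Vaishampayan and Bollauf found
the high-rate tradeoff between error probability and rate when the Babai
point is refined by one round of deterministic communication. A short proof
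of their theorem is given, with the same exponent, constant and rate
allocation, for both orders of communication. The proof reduces the problem
to scalar quantization, under absolute error, of a single number: the
conditional probability that the Babai point is wrong. One application of
Jensen's inequality then optimizes the quantizer. It is also shown that the
limit is unchanged when the first message is an arbitrary discrete function
of the sender's coordinate within the Babai cell.
\end{abstract}

\section{Introduction}

Let $\Lambda\subset\mathbb{R}^2$ be a lattice. The nearest lattice point
problem asks for the element of $\Lambda$ at least Euclidean distance from a
given vector. In its distributed form, the two coordinates of the vector are
held by different nodes, which must communicate in order to agree on an answer.

Vaishampayan and Bollauf~\cite{VB} treat this problem in two stages. The
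nodes first compute the Babai point~\cite{Babai}, which confines the vector
to a rectangle, and then try to correct it. Suppose that the lattice is not
rectangular, its basis is reduced, and the source is uniform on each
rectangle. The main result of~\cite{VB} (Theorem~4 and Remark~1 there) says
that with one round of correction at rate $\zeta_{II}$, the least error
probability is
\[
P_e=(\Xi+o(1))\,e^{-\zeta_{II}/p},\qquad \zeta_{II}\to\infty,
\]
for explicit constants $\Xi$ and $p$ that depend on the lattice and on which
node speaks first. Our purpose is to give a simpler proof of this result.

We know of three earlier derivations, all by the same authors. The conference
paper~\cite{VBconf} evaluates protocols with piecewise equal bins, but does
not prove that such bins are optimal. The preprint~\cite{VBearly} uses
point-density approximations, and also considers nonuniform sources, which we
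do not. The fullest proof is that of~\cite{VB}. It optimizes the reply by
sorting the error regions of a majority decoder into allowed and disallowed
configurations. It then optimizes the bins within each region of constant
slope, and finally allocates rate among the regions, with the numbers of bins
relaxed to real values.

This paper contributes the following.
\begin{itemize}
\item The planar error analysis is replaced by a scalar one
(Theorem~\ref{thm:scalar}). For the lower bound we record only whether the
answer differs from the Babai point. The whole reply to a bin is then
summarized by one number, and nothing is lost by this. Cuts, configurations
and majority decisions need not be examined.
\item The two nested optimizations over bins and rates become the single
line~\eqref{eq:jensen}. A protocol with integer numbers of bins meets this
bound asymptotically (Theorem~\ref{thm:main}).
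\item The cost of the reply is bounded on both sides by Fano's inequality
(Theorem~\ref{thm:reply}). This proves the total-rate form of the result,
which appears in~\cite{VB} as a remark.
\item As a supplement, the bins of the first node are allowed to be arbitrary
measurable sets (Theorem~\ref{thm:general}).
\end{itemize}
Several ingredients are borrowed. The protocols, including the midpoint rule,
are those of~\cite{VB,VBconf}, and the four triangles of
Lemma~\ref{lem:geom} appear there and in~\cite{BVC}. Jensen's inequality is a
standard tool in entropy-constrained quantization~\cite{GP,GL} and is used
in~\cite{VB}. The factor $1/p$ is the rate amplification due to a
``don't-care'' interval, described by Misra, Goyal and Varshney~\cite{MGV}.
Inequality~\eqref{eq:coupling} is the elementary coupling inequality. For
completeness we also include the zero-error result of~\cite{VB} for
unboundedly many rounds. Its proof is already short, and we follow it.

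Notation is fixed in Sec.~\ref{sec:prelim} and the model in
Sec.~\ref{sec:model}. The single round protocol is described in
Sec.~\ref{sec:protocol}, analyzed in Sec.~\ref{sec:calc} and optimized in
Sec.~\ref{sec:opt}. Sec.~\ref{sec:inf} treats unboundedly many rounds,
Sec.~\ref{sec:disc} evaluates some constants, Sec.~\ref{sec:gen} gives the
supplement, and Sec.~\ref{sec:sum} concludes.

\section{Mathematical Preliminaries}
\label{sec:prelim}

Entropies are in nats unless bits are specified. The binary entropy function
is $h$ in nats and $h_2$ in bits. All sets and functions are measurable. Let
\[
\varepsilon(x)=h(x)+x\ln 5,
\]
so that $\varepsilon(x)\to0$ as $x\to0$. Fano's
inequality~\cite[Sec.~2.10]{CT} states that if $A$ takes at most five values
and $B$ is discrete, then $H(A\mid B)\le\varepsilon(\prob{A\ne B})$. By the
chain rule it follows that, for any random variable $C$,
\begin{equation}\label{eq:fano}
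H(A\mid C)\le H(B\mid C)+\varepsilon(\prob{A\ne B}).
\end{equation}

\section{Lattice and Source Model}
\label{sec:model}

\subsection{Lattice}
Throughout, $\Lambda$ has the reduced basis $(1,0)$, $(a,b)$, where
\begin{equation}\label{eq:reduced}
0<a\le\tfrac12,\qquad b>0,\qquad a^2+b^2\ge1.
\end{equation}
In the notation of~\cite{VB}, $a=\rho\cos\theta$ and $b=\rho\sin\theta$. The
excluded case $a=0$ is a rectangular lattice, for which the Babai point needs
no correction. Put
\begin{equation}\label{eq:q}
q=\frac{a(1-a)}{b^2}\le\frac{a}{1+a}\le\frac13 .
\end{equation}

\subsection{Source}
The Babai cells are the translates by $\Lambda$ of
$\Bab=[-1/2,1/2)\times[-b/2,b/2)$. As in~\cite{VB}, the source density is
constant on each cell. In Stage-I, node~2 announces the row of cells that
contains the source vector, and node~1 announces the cell in that row. Both
subtract its center, the Babai point.

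The residual $\bm X=(X_1,X_2)$ is uniform on $\Bab$ whichever cell occurred,
so it is independent of the Stage-I messages. By translation invariance it
remains to find the lattice point $\bY$ nearest to $\bm X$. This is Stage-II,
and all rates below refer to it.

\section{The Single Round Protocol}
\label{sec:protocol}

\subsection{Geometry of the Babai Cell}

Rescale $\Bab$ to a unit square by using the coordinates $(x_1,x_2/b)$; see
Fig.~\ref{fig:cell}.

\begin{lemma}\label{lem:geom}
Apart from ties, the nearest lattice point is $\vzero$ except on four
disjoint right triangles, one at each corner of the square, which belong to
four distinct nonzero lattice points. Their vertical legs have length $q/2$.
Their horizontal legs have length $(1-a)/2$ at the upper right and lower
left, and $a/2$ at the other two corners.
\end{lemma}

\begin{IEEEproof}
By central symmetry assume $x_2\ge0$. In the lattice row at height $0$ the
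nearest point is $\vzero$, at squared distance at most $1/4+x_2^2$. Rows at
heights other than $0$ and $b$ are at squared distance at least
$(b+x_2)^2\ge3/4+x_2^2$, and can be ignored. In the row at height $b$ the
nearest point is $(a,b)$ or $(a-1,b)$. These are closer than $\vzero$ exactly
when
\[
b\left(\tfrac b2-x_2\right)<a\left(x_1-\tfrac a2\right)
\quad\text{and}\quad
b\left(\tfrac b2-x_2\right)<(1-a)\left(-x_1-\tfrac{1-a}2\right),
\]
respectively. These inequalities describe the two upper triangles, which lie
in different quadrants.
\end{IEEEproof}

\begin{figure}[htbp]
\centering
\begin{tikzpicture}[scale=4]
\filldraw[fill=gray!35] (0.175,0.5)--(0.5,0.5)--(0.5,0.37)--cycle;
\filldraw[fill=gray!35] (-0.325,0.5)--(-0.5,0.5)--(-0.5,0.37)--cycle;
\filldraw[fill=gray!35] (-0.175,-0.5)--(-0.5,-0.5)--(-0.5,-0.37)--cycle;
\filldraw[fill=gray!35] (0.325,-0.5)--(0.5,-0.5)--(0.5,-0.37)--cycle;
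\draw (-0.5,-0.5) rectangle (0.5,0.5);
\draw[dashed] (0.43,0.5)--(0.43,-0.5) node[below]{$s$};
\node at (0,0) {$\bY=\vzero$};
\begin{scope}[shift={(1.4,-0.3)}]
\draw[->] (-0.58,0)--(0.6,0) node[right]{$s$};
\draw[->] (0,0)--(0,0.62) node[above]{$\phi(s)$};
\draw[very thick] (-0.5,0.52)--(-0.325,0.12)--(-0.175,0)--(0.175,0)
  --(0.325,0.12)--(0.5,0.52);
\end{scope}
\end{tikzpicture}
\caption{The rescaled Babai cell (left) and the function $\phi$ for the order
$12$ (right). The value $\phi(s)$ is the length of the shaded part of the
dashed line.}
\label{fig:cell}
\end{figure}

Let $S$ be the rescaled coordinate of the node that speaks first, and $T$
that of the other node. Thus $(S,T)=(X_1,X_2/b)$ for the order $12$, and
$(S,T)=(X_2/b,X_1)$ for the order $21$. In both cases $S$ and $T$ are
independent and uniform on $[-1/2,1/2]$. Write $\bY=f(S,T)$, resolving ties
in favor of $\vzero$, and define
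\[
\phi(s)=\prob{f(s,T)\ne\vzero}.
\]
This is the probability that the Babai point is wrong, given $S=s$.

Lemma~\ref{lem:geom} gives two facts about $\phi$. First, the cross-sections
of each triangle are nested and grow with $|s|$. Hence
\begin{equation}\label{eq:nested}
\prob{f(s,T)\ne f(s',T)}=|\phi(s)-\phi(s')|\qquad\text{whenever } ss'\ge0 .
\end{equation}
Second, $\phi$ is even, continuous and piecewise linear, and each triangle
that is met contributes the ratio of its legs to the absolute slope. Let $W$
label the region of constant absolute slope that contains $S$. Write
$4\gamma_w$ for this slope, and $L_w=\prob{W=w}$. The values are
\[
\begin{array}{c|c|c|c|c}
\text{order}&w&\text{range of }|s|&L_w&4\gamma_w\\ \hline
12&0&[0,\ a/2]&a&0\\
  &1&(a/2,\ (1-a)/2]&1-2a&a/b^2\\
  &2&((1-a)/2,\ 1/2]&a&1/b^2\\ \hline
21&0&[0,\ (1-q)/2]&1-q&0\\
  &1&((1-q)/2,\ 1/2]&q&1/q
\end{array}
\]
A region with $L_w=0$ is omitted. Our $W$ is the variable $W_1$
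of~\cite{VB}, and the products $\gamma_wL_w$, which are unaffected by
rescaling, are the quantities $\gamma_{w}L_{W_1}(w)$ used there.

\subsection{Messages and Decoder}
\label{sec:messages}

Each region $\{W=w\}$ with $w\ne0$ is partitioned into finitely many
intervals, called bins. Each such bin lies on one side of the origin. The
region $\{W=0\}$ is a single bin. The first node sends $W$ and the index
$Z_1$ of the bin that contains $S$. We write $\Delta$ for the length of this
bin.

The second node replies with a discrete function $Z_2$ of $(W,Z_1,T)$. Both
nodes then output a lattice point $\hY$ determined by $(W,Z_1,Z_2)$. The
error probability is $P_e=\prob{\hY\ne\bY}$, and the total rate is
$H(W,Z_1,Z_2)$.

The \emph{midpoint rule} is the choice $Z_2=\hY=f(s^*,T)$, where $s^*$ is the
midpoint of the bin. It divides the range of $T$ into at most three intervals.

\section{Error Probability and Communication Rate}
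\label{sec:calc}

\subsection{Error Probability}

The next theorem is the key step. Its proof shows that, for given bins, the
least error probability equals the least mean absolute error in reproducing
$\phi(S)$ from the bin.

\begin{theorem}\label{thm:scalar}
For any bins, reply and decoder as in Sec.~\ref{sec:messages},
\[
P_e\ge E[\gamma_W\Delta],
\]
with equality for the midpoint rule.
\end{theorem}

\begin{IEEEproof}
On $\{W=0\}$ we have $\gamma_0=0$, and the midpoint rule makes no error. Fix
a bin $I$ of length $\delta$ in a region $w\ne0$. On this bin $\hY$ is a
function of $T$ alone, so $c=\prob{\hY\ne\vzero\mid S=s}$ is the same for all
$s\in I$. An error occurs whenever exactly one of $\bY$ and $\hY$ is zero.
Therefore
\begin{equation}\label{eq:coupling}
\prob{\hY\ne\bY\mid S=s}\ge|\phi(s)-c|,\qquad s\in I .
\end{equation}
Given $S\in I$, the variable $\phi(S)$ is uniform on an interval of length
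$4\gamma_w\delta$. Its mean distance from $c$ is at least a quarter of this
length, with equality when $c$ is the center $\phi(s^*)$. The midpoint rule
has $c=\phi(s^*)$, and by~\eqref{eq:nested} it gives equality
in~\eqref{eq:coupling}. Averaging over the bins completes the proof.
\end{IEEEproof}

In~\cite{VB} the reply is required to be an interval quantizer, and the
decoder to be a majority decoder, that is, an optimal decoder for the given
messages. By Theorem~\ref{thm:scalar} the midpoint rule meets both
requirements. Theorem~\ref{thm:main} below therefore holds with or without
them.

\subsection{Communication Rate}

The total rate is
\begin{equation}\label{eq:chain}
H(W,Z_1,Z_2)=H(W)+H(Z_1\mid W)+H(Z_2\mid W,Z_1).
\end{equation}
The first term does not depend on the bins. The last is governed by the
constant
\[
\kappa=H(\bY\mid S)=\int_{-1/2}^{1/2}H(f(s,T))\,ds .
\]

\begin{theorem}\label{thm:reply}
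Every protocol of Sec.~\ref{sec:messages} satisfies
$H(Z_2\mid W,Z_1)\ge\kappa-\varepsilon(P_e)$. With the midpoint rule, also
$H(Z_2\mid W,Z_1)\le\kappa+\varepsilon(P_e)$.
\end{theorem}

\begin{IEEEproof}
The reply depends on $S$ only through $(W,Z_1)$, and $T$ is independent of
$S$. Hence $H(Z_2\mid W,Z_1)=H(Z_2\mid S)\ge H(\hY\mid S)$, with equality for
the midpoint rule. Now apply~\eqref{eq:fano} with $(A,B,C)=(\bY,\hY,S)$. For
the midpoint rule $\hY$ also takes at most five values, so $A$ and $B$ may be
interchanged.
\end{IEEEproof}

\section{Optimization of the Bins}
\label{sec:opt}

Define
\[
p=1-L_0,\qquad
G=\prod_{w\ne0}(\gamma_wL_w)^{L_w/p},\qquad
\Xi=pG\,e^{(H(W)+\kappa)/p}.
\]

\begin{theorem}\label{thm:main}
Let $\Lambda$ satisfy~\eqref{eq:reduced}, let $\bm X$ be uniform on $\Bab$,
and consider the protocols of Sec.~\ref{sec:messages} for either order of
communication.
\begin{itemize}
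\item[(i)] If $H(Z_1\mid W)\le\zeta$, then $P_e\ge pG\,e^{-\zeta/p}$. The
infimum $P_e^*(\zeta)$ of $P_e$ under this constraint satisfies
\[
\lim_{\zeta\to\infty}e^{\zeta/p}P_e^*(\zeta)=pG .
\]
The limit is attained by the midpoint rule with $N_w$ equal bins in region
$w$, where the rates $\zeta_w=\ln N_w$ satisfy
\[
\lim_{\zeta\to\infty}\left(\zeta_w-\frac{\zeta}{p}\right)
=\ln\frac{\gamma_wL_w}{G},\qquad w\ne0 .
\]
\item[(ii)] The infimum $P_e^{**}(\zeta_{II})$ of $P_e$ subject to
$H(W,Z_1,Z_2)\le\zeta_{II}$ satisfies
\[
\lim_{\zeta_{II}\to\infty}e^{\zeta_{II}/p}P_e^{**}(\zeta_{II})=\Xi .
\]
\end{itemize}
\end{theorem}

\begin{IEEEproof}
The proof is given in Appendix~\ref{app:main}.
\end{IEEEproof}

\begin{remark}
Part (i) is Theorem~4 of~\cite{VB}, where $pG$ is called $\Xi_1$. It shows in
particular that these protocols cannot have zero error at finite rate. Part
(ii) is Remark~1 of~\cite{VB}, with the entropy of the reply taken at its
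limiting value $\kappa$, which is the integral in Appendix~C of that paper.
\end{remark}

\section{The Infinite Round Protocol}
\label{sec:inf}

The protocol and the argument of this section are from~\cite{VB,VBconf}.
Rates here are in bits.

In an opening round, node~2 reports whether $X_2/b$ lies in the bottom band
of height $q/2$, in the top band of that height, or between them. If it lies
in a band, node~1 reports whether $X_1$ lies within the horizontal extent of
the band's left triangle, of its right triangle, or between them. By
Lemma~\ref{lem:geom} these messages have distributions
\[
Q=\left(\tfrac q2,\ 1-q,\ \tfrac q2\right),\qquad
P=\left(\tfrac a2,\ \tfrac12,\ \tfrac{1-a}2\right),
\]
with $P$ reversed in the bottom band. Denote the middle entries by $Q_0$ and
$P_0$. As in~\cite{VB}, the two messages are charged their ideal code lengths.

If either report is ``between,'' the nodes output $\vzero$. Otherwise the
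point lies in the bounding rectangle of a known triangle. Each node maps its
side of this rectangle affinely onto $[0,1]$, with orientations chosen so that
the hypotenuse is the line where the two new coordinates are equal. The nodes
then exchange binary digits of these coordinates, one each per round, until
the digits differ.

\begin{theorem}[{\cite[Theorem~5]{VB}}]\label{thm:inf}
In the model of Sec.~\ref{sec:model}, this protocol finds $\bY$ with
probability one. Its mean numbers of bits and of rounds are
\[
\bar\zeta=H(Q)+(1-Q_0)H(P)+4(1-P_0)(1-Q_0),\qquad
\bar N=1+2(1-P_0)(1-Q_0).
\]
\end{theorem}

\begin{IEEEproof}
The opening round costs $H(Q)+(1-Q_0)H(P)$. If the protocol stops there, then
$\bY=\vzero$ by Lemma~\ref{lem:geom}. It continues with probability
$(1-P_0)(1-Q_0)$, and the new coordinates are then independent and uniform.
The number $K$ of further rounds satisfies $\prob{K>k}=2^{-k}$, so these
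average two rounds and four bits. The first differing digit shows which
coordinate is larger, and hence on which side of the hypotenuse the point
lies.
\end{IEEEproof}

\section{Explicit Values and Discussion}
\label{sec:disc}

For the order $21$ we have $p=q$, $G=1/4$ and $H(W)=h(q)$. Given $W=1$, the
variable $\phi(S)$ is uniform on $[0,1/2]$, and two triangles share this
probability in the ratio $a:(1-a)$. Thus
$H(f(s,T))=h(\phi(s))+\phi(s)h(a)$. The mean of $h$ on $[0,1/2]$ is $1/2$, so
\[
\kappa=q\left(\frac12+\frac{h(a)}4\right),\qquad
\Xi=\frac q4\exp\left(\frac{h(q)}q+\frac12+\frac{h(a)}4\right).
\]
For the infinite round protocol, substituting $P$ and $Q$ gives
\[
\bar\zeta=h_2(q)+q\left(4+\tfrac12h_2(a)\right),\qquad \bar N=1+q .
\]
Equality holds throughout~\eqref{eq:q} only for the hexagonal lattice, where
$a=1/2$ and $q=1/3$. Among the lattices~\eqref{eq:reduced}, it therefore has
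the smallest exponent $1/p$ for the order $21$, and the largest infinite
round cost, $\bar\zeta=\log_23+5/6\approx2.42$ bits. This confirms the
numerical findings of~\cite{VB}.

\section{Generalization to Arbitrary First Messages}
\label{sec:gen}

So far, as in~\cite{VB}, the first node has announced $W$ and used intervals
as bins. Neither restriction affects the limit. This fact is not used in the
proof of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:general}
In the model of Sec.~\ref{sec:model}, let the first message be any discrete
function $M$ of $S$, the reply any discrete function $Z_2$ of $(M,T)$, and
the output any function of $(M,Z_2)$. The infimum of $P_e$ subject to
$H(M,Z_2)\le\zeta_{II}$ is $(\Xi+o(1))e^{-\zeta_{II}/p}$ as
$\zeta_{II}\to\infty$.
\end{theorem}

\begin{IEEEproof}
The proof is given in Appendix~\ref{app:general}.
\end{IEEEproof}

\section{Summary and Conclusions}
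\label{sec:sum}

For a reduced planar basis and a source that is uniform on the Babai cell,
one round of correction amounts to quantizing $\phi(S)$ under absolute error.
The exponent found by Vaishampayan and Bollauf is the reciprocal of the
probability that $\phi(S)\ne0$. Their rate allocation is the one that makes
$\gamma_W\Delta$ asymptotically constant on $\{W\ne0\}$. In other words, it
quantizes $\phi(S)$ uniformly on each side of the cell.

\appendices

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{IEEEproof}
(i) Let $E_*$ denote expectation conditioned on $W\ne0$. By definition,
\[
H(Z_1\mid W)=p\,E_*\ln(L_W/\Delta),\qquad \ln G=E_*\ln(\gamma_WL_W).
\]
Theorem~\ref{thm:scalar} and Jensen's inequality give the lower bound:
\begin{equation}\label{eq:jensen}
P_e\ \ge\ p\,E_*[\gamma_W\Delta]\ \ge\ p\,e^{E_*\ln(\gamma_W\Delta)}
\ =\ pG\,e^{-H(Z_1\mid W)/p}.
\end{equation}
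To attain it, put $n_w=(\gamma_wL_w/G)e^{\zeta/p}$ and let $N_w$ be the
largest even integer not exceeding $n_w$. For large $\zeta$, divide each of
the two intervals of region $w\ne0$ into $N_w/2$ equal bins, and use the
midpoint rule. Then
\[
H(Z_1\mid W)\le\sum_{w\ne0}L_w\ln n_w=\zeta,\qquad
P_e=\sum_{w\ne0}L_w\frac{\gamma_wL_w}{N_w}
=Ge^{-\zeta/p}\sum_{w\ne0}L_w\frac{n_w}{N_w}.
\]
Since $n_w/N_w\to1$, both limits follow.

(ii) By~\eqref{eq:chain}, \eqref{eq:jensen} and Theorem~\ref{thm:reply},
every protocol satisfies
\begin{equation}\label{eq:total}
P_e\ge\Xi\,e^{-(H(W,Z_1,Z_2)+\varepsilon(P_e))/p}.
\end{equation}
If $e^{\zeta_{II}/p}P_e$ stays bounded as $\zeta_{II}\to\infty$, then
$\varepsilon(P_e)\to0$. So the lower limit is at least $\Xi$. Conversely, fix
$\eta>0$ and use the protocol of (i) with
$\zeta=\zeta_{II}-H(W)-\kappa-\eta$. By~\eqref{eq:chain} and
Theorem~\ref{thm:reply}, its total rate is at most $\zeta_{II}$ once
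$\zeta_{II}$ is large. So the upper limit is at most $\Xi e^{\eta/p}$. Let
$\eta\to0$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:general}}
\label{app:general}

\begin{IEEEproof}
Theorem~\ref{thm:main} gives the upper bound. For the lower bound, let
$J=W\operatorname{sgn}(S)$, which identifies the linear piece of $\phi$ that
contains $S$. Append $J$ to the first message, and regard $(M,J)$ as $Z_1$.

A bin is now a measurable subset of one linear piece. Given a bin of measure
$\delta>0$ in a region $w\ne0$, the density of $\phi(S)$ is at most
$1/(4\gamma_w\delta)$. Its mean distance from any constant is therefore at
least
\[
\int_0^{2\gamma_w\delta}\left(1-\frac{t}{2\gamma_w\delta}\right)dt
=\gamma_w\delta .
\]
So the inequality of Theorem~\ref{thm:scalar} still holds, with $\Delta$ the
measure of the bin. Subdividing $\{W=0\}$ only increases $H(Z_1\mid W)$, and
the lower bound of Theorem~\ref{thm:reply} does not use the shape of the
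bins. Hence~\eqref{eq:total} holds for the enlarged protocol, whose rate is
at most $\zeta_{II}+H(J\mid M)$. It remains to show that $H(J\mid M)\to0$ as
$P_e\to0$.

Let $S'$ be a copy of $S$ that is conditionally independent of it given $M$,
with $(S,S')$ independent of $T$, and let $J'$ be its piece. The inputs
$(S,T)$ and $(S',T)$ produce the same output, so
\[
\prob{f(S,T)\ne f(S',T)}\le2P_e .
\]
Let $\sigma=\min_{w\ne0}4\gamma_w$. Suppose that $s$ and $s'$ lie in different
pieces, each at distance at least $\eta$ from the breakpoints of $\phi$. Then
$\prob{f(s,T)\ne f(s',T)}\ge\sigma\eta$. If $ss'\ge0$, this follows
from~\eqref{eq:nested}. If $ss'<0$, the two cross-sections meet no common
triangle, so the probability is at least $\max(\phi(s),\phi(s'))\ge\sigma\eta$.

There are at most four breakpoints, and $S$ and $S'$ are each uniform. Thus
\[
\prob{J\ne J'}\le16\eta+\frac{2P_e}{\sigma\eta}\qquad\text{for every }\eta>0,
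\]
and so $\prob{J\ne J'}\to0$ as $P_e\to0$. By conditional independence and
Fano's inequality, $H(J\mid M)=H(J\mid M,J')\le H(J\mid J')\to0$.
\end{IEEEproof}

\end{document}
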